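# Convergence of a Non-Monotone Trust Region Method with Safeguarded DFP Updates for Uniformly Convex Functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-monotone trust region method with Wolfe-type line search of Li, Zhou and Wu is known to satisfy $\liminf\|g_k\|=0$ when its quasi-Newton matrices are assumed to be bounded. We prove this boundedness, in every dimension, for the DFP formula with a curvature test for skipping updates. The objective has a Lipschitz gradient and a locally Lipschitz Hessian. It is uniformly convex or, more generally, bounded below with a positive definite Hessian on a compact set containing all late steps. Trial steps solve a shifted quasi-Newton system, the non-monotone weights stay away from one, and radius reductions have a standard lower safeguard. The iterates then converge R-linearly. With a relaxed form of the test, only finitely many updates are skipped and the convergence is Q-superlinear. For general objectives and matrices, we also replace boundedness by growth conditions of Powell's type.

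**Keywords:** Unconstrained Optimization, Non-Monotone Trust Region Method, DFP Update, Global Convergence, Superlinear Convergence

## 1. Introduction

We study the problem
$$\min f(x),\quad x\in R^n, \tag{1}$$
for a twice continuously differentiable function $f$. Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.
- $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $G_k=\nabla^2f(x_k)$.
- $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\delta_k=-g_k^Ts_k$.
- $\bar G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $y_k=\bar G_ks_k$.
- $B_k$ is a symmetric approximation of $G_k$, and $M_k=1+\max_{i\le k}\|B_i\|$.

A trust region method obtains its trial step $d_k$ from the sub-problem
$$\min\ g_k^Td+\tfrac12d^TB_kd,\quad \|d\|\le\Delta_k. \tag{2}$$
Nocedal and Yuan [2] avoided solving (2) again after a rejection by searching along $d_k$, and Gertz [3] used a Wolfe search for this purpose. Li, Zhou and Wu [1] combined these ideas with the non-monotone techniques of [4]-[6]. Their main result [1, Theorem 6] is that $\liminf\|g_k\|=0$ if the gradient is Lipschitz and the level set, the radii and the matrices $B_k$ are bounded.

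The last hypothesis cannot be checked in advance, because a quasi-Newton formula produces $B_k$ during the run. For classical trust region methods, the work of Powell [7] and Toint [8] weakens it to
$$\sum_k 1/M_k=\infty. \tag{3}$$
Recent general frameworks still rest on (3); see [9]. For the DFP formula we know of no published proof even of (3). In our setting, the elementary trace estimate gives only $M_k=O(k^2)$.

DFP is also the difficult case for line search methods on uniformly convex functions. Powell [10] proved its convergence with exact searches. The theorem of Byrd, Nocedal and Yuan [11] for Wolfe searches covers the convex Broyden class except DFP, and Yuan [12] needed additional assumptions on the iterates. Recently Liu et al. [13] showed that DFP with Wolfe steps can fail when the Hessian is Hölder continuous with any exponent below one. They also proved convergence for Lipschitz Hessians when $n=2$. These results concern monotone iterations along $-B_k^{-1}g_k$.

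In a non-monotone trust region method, the constraint changes the direction, $f$ may increase, and accepted steps need not satisfy a curvature condition. We treat this situation for every $n$. For the safeguarded DFP version of the method of [1] given in Section 3, we prove that $\{B_k\}$ is bounded and that the iterates converge R-linearly, or Q-superlinearly under the relaxed update test. The Hessian must be locally Lipschitz, and positive definite on a compact set containing the late steps. This is part (b) of Theorem 9 and is our main contribution. Part (a), an adaptation of Powell's argument [7], needs no convexity and contains the theorem of [1].

The main tool is a summation inequality (Lemma 6). It was motivated by Powell's trace identity [10], in which $\|g_k\|^2/g_k^TB_k^{-1}g_k$ telescopes under exact searches. We recover an approximate telescoping by means of the regularized matrix $B_k+tG_k$, with $t$ adjusted in blocks.

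## 2. Non-Monotone Term and Wolfe-Type Line Search Condition

Fix an integer $N\ge0$, and let $N(0)=0$ and $0\le N(k)\le\min\{N,N(k-1)+1\}$. The reference value of [6], built on the maximum of [4], is
$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad f_{l(k)}=\max_{0\le j\le N(k)}f_{k-j}, \tag{4}$$
where $0\le\eta_k\le\eta_{\max}\le1$. A trial step is judged by the ratio
$$\rho_k=\frac{R_k-f(x_k+d_k)}{pred_k},\qquad pred_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k. \tag{5}$$
As in [1], which follows Zhang and Hager [5], the line search conditions are
$$f(x_k+\alpha_kd_k)\le R_k+\beta\alpha_kg_k^Td_k, \tag{6}$$
$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\gamma g_k^Td_k, \tag{7}$$
with $0<\beta<\gamma<1$. They can be met along any descent direction if $f$ is bounded below.

Section 3 gives the assumptions and the algorithm, Section 4 contains the analysis, and Section 5 concludes.

## 3. The Algorithm

We refer to the following assumptions. Those used in [1] are (H1)-(H4).

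**(H0)** $f$ is bounded below.

**(H1)** The level set $L_0=\{x:f(x)\le f_0\}$ is bounded.

**(H2)** The sequence $\{B_k\}$ is bounded.

**(H3)** $\nabla f$ is Lipschitz continuous on $R^n$ with constant $L$.

**(H4)** The sequence $\{\Delta_k\}$ is bounded.

**(H5)** $\nabla^2f$ is locally Lipschitz, and it is positive definite on a compact set $\Omega$ that contains the segments $[x_k,x_{k+1}]$ for all large $k$.

Clearly (H1) implies (H0). The iterates stay in $L_0$. Hence a uniformly convex $f$ with locally Lipschitz Hessian satisfies (H0) and (H5), with $\Omega=L_0$, for every starting point.

**Algorithm 1** (the method of [1])

*Step 1.* Choose $x_0$, a positive definite $B_0$, $\Delta_0>0$, $\mu\in(0,1)$, $0<c_1<1<c_2$, $\tau>0$ and the parameters of Section 2. Set $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Find $d_k$ with $\|d_k\|\le\Delta_k$ and
$$\min\{pred_k,\,-g_k^Td_k\}\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{8}$$

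*Step 4.* If $\rho_k<\mu$, the trial step is *rejected*. Find $\alpha_k>0$ satisfying (6) and (7), set $x_{k+1}=x_k+\alpha_kd_k$, and choose $\Delta_{k+1}\in[\min\{\|s_k\|,c_1\Delta_k\},\,c_1\Delta_k]$.

*Step 5.* If $\rho_k\ge\mu$, it is *accepted*. Set $\alpha_k=1$ and $x_{k+1}=x_k+d_k$, and choose $\Delta_{k+1}\in[\Delta_k,c_2\Delta_k]$.

*Step 6.* Form $B_{k+1}$, increase $k$ by one and return to Step 2.

Every radius choice of [1] is allowed. The minimum in Step 4 only keeps the interval non-empty.

**Algorithm 2** (DFP version). Choose $\eta_{\max}<1$, $\xi\in(0,1]$, $c_0\in(0,c_1]$, $\nu\in(0,1-\gamma]$ and $\Theta\ge0$. Run Algorithm 1 with the following choices.

*In Step 3,* take $\|d_k\|\le\Delta_k$ with
$$(B_k+\lambda_kI)d_k=-g_k,\qquad\lambda_k\ge0,\qquad \|d_k\|\ge\xi\Delta_k\ \text{ if }\lambda_k>0. \tag{9}$$

*In Step 4,* also require $\Delta_{k+1}\ge c_0\|d_k\|$. For example, $\Delta_{k+1}=c_1\Delta_k$ is allowed.

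*In Step 6,* apply the DFP formula
$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)+\frac{y_ky_k^T}{s_k^Ty_k} \tag{10}$$
if
$$s_k^Ty_k\ge\nu\delta_k. \tag{11}$$
If (11) fails, but $s_k^Ty_k>0$ and $\|B_k\|^2\|g_k\|\le\Theta$, apply (10) as well, and call this an *extra update*. Otherwise set $B_{k+1}=B_k$.

All matrices of Algorithm 2 are positive definite, and the exact solution of (2) satisfies (9). With $D_k=-g_k^Td_k$, condition (9) gives
$$D_k/2\le pred_k\le D_k,\qquad D_k\ge\frac{\|g_k\|^2}{\|B_k\|+\lambda_k},\qquad \lambda_k\le\frac{\|g_k\|}{\xi\Delta_k}.$$
Hence (8) holds with $\tau=\xi/4$.

For $\Theta=0$, Step 6 uses the skipping test of L-BFGS-B [14], and $\nu$ may be arbitrarily small. The test puts no cap on $B_k$: every step satisfying (7) passes it, however large $B_k$ is.

## 4. Convergence Analysis

We assume that the algorithm does not stop. The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. Put $\pi_k=R_k-f_{k+1}>0$. Since $f_{k+1}\le f_{l(k)}$ and $N(k+1)\le N(k)+1$, the sequence $\{f_{l(k)}\}$ is non-increasing.

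**Lemma 1** If $\eta_{\max}<1$ in Algorithm 1, there are numbers $r_k\ge R_k-f_k\ge0$ such that
$$f_{k+1}+r_{k+1}\le f_k+r_k-c(r_k+\pi_k). \tag{12}$$

*Proof.* Let $\varepsilon_N=(1-\eta_{\max})/2$ and $\eta'=\eta_{\max}/(1-\varepsilon_N)<1$, and let $\varepsilon_j=(1-\eta')\varepsilon_{j+1}/2$ for $0\le j<N$. With $f_j=f_0$ for $j<0$, define
$$r_k=\max_{0\le j\le N}(1-\varepsilon_j)(f_{k-j}-f_k)\ge0.$$
Then $R_k-f_k\le\eta'r_k$. Subtract a constant from $f$ so that $f_k=0$. Then $f_{k+1}\le\eta'r_k-\pi_k$. The number $f_{k+1}+r_{k+1}$ equals either $f_{k+1}$ or, for some $j<N$,
$$(1-\varepsilon_{j+1})f_{k-j}+\varepsilon_{j+1}f_{k+1}\le(1-\varepsilon_{j+1}+\varepsilon_j)r_k+\varepsilon_{j+1}(\eta'r_k-\pi_k)=(1-\varepsilon_j)r_k-\varepsilon_{j+1}\pi_k.$$
Both cases give (12). ∎

**Lemma 2** Suppose that (H0), (H3) and (H4) hold, and that $\inf\|g_k\|>0$ in Algorithm 1. Then $\sum M_k^{-2}<\infty$. If $\eta_{\max}<1$, then $\sum M_k^{-1}<\infty$.

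*Proof.* At a rejection, $(1-\mu)pred_k\le(L+\|B_k\|)\Delta_k^2/2$, so (8) gives $\Delta_k\ge c/M_k$. Also, (7), (8), (H3) and (H4) give
$$L\|s_k\|\ge(1-\gamma)\frac{|g_k^Td_k|}{\|d_k\|}\ge \frac c{M_k},$$
whence $\pi_k\ge\beta\delta_k\ge c/M_k^2$. The radius decreases only at rejections, so $\Delta_k\ge c/M_k$ for all $k$. Thus $\pi_k\ge c/M_k$ at accepted steps. It follows that $f_{l(k+N+1)}\le f_{l(k)}-c/M_{k+N}^2$, which proves the first claim.

If $\eta_{\max}<1$, Lemma 1 shows that $1/M_k$ is summable over the accepted steps. We now use the counting argument of [7]. Choose $p\in(0,1)$ with $c_2^pc_1^{1-p}<1$. If fewer than $pk$ of the first $k$ steps are accepted, then $1/M_k\le C\Delta_k\le C(c_2^pc_1^{1-p})^k$. Otherwise $1/M_k\le1/M_j$, where $j$ is the $\lceil pk\rceil$-th accepted index. Each $j$ arises for at most $1+1/p$ values of $k$, so the full series converges. ∎

We turn to Algorithm 2. Put
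$$\sigma_k=\delta_k+r_k+\|s_k\|^2.$$
We say that we *normalize* a positive definite matrix $G$ when we pass to the coordinates $G^{1/2}x$. Steps are then multiplied by $G^{1/2}$ and gradients by $G^{-1/2}$, and $B$ becomes $G^{-1/2}BG^{-1/2}$. If $\bar G_k$ is normalized, then $y_k=s_k$, and (10) reads
$$B_{k+1}=\Pi B_k\Pi+uu^T,\qquad u=s_k/\|s_k\|,\quad\Pi=I-uu^T. \tag{13}$$
Call iteration $k$ *flat* if (10) is applied and, in these coordinates, $u^T(B_k+I)^{-1}u>3/4$.

**Lemma 3** Suppose that (H0), (H3) and (H5) hold for Algorithm 2. Then $\sum\sigma_k<\infty$, and the following statements hold for large $k$.

(i) $c\sigma_k\le(f_k+r_k)-(f_{k+1}+r_{k+1})$, and $\frac12s_k^Ty_k-\delta_k+r_{k+1}-r_k\le-c\sigma_k$.

(ii) $\alpha_k\le C$ and $\lambda_k\|s_k\|\le\delta_k/(\xi\Delta_k)$. If (11) fails, then $\alpha_k=1$. At a rejection, $\|d_k\|\ge c\|g_k\|/\sqrt{M_k}$.

(iii) Any $8n$ consecutive iterations include one that is not flat, and $\alpha_k\ge c$ at such an iteration.

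*Proof.* (i) Let $\nabla^2f\succeq aI$ on $\Omega$, with $a>0$. Then
$$\tfrac a2\|s_k\|^2\le f_{k+1}-f_k+\delta_k\le R_k-f_k+\delta_k\le r_k+\delta_k. \tag{14}$$
Since $\pi_k\ge\min\{\beta,\mu/2\}\delta_k$, Lemma 1 gives the first inequality and the summability. In particular $s_k\to0$. The second inequality follows from $f_{k+1}-f_k=\frac12s_k^Ty_k-\delta_k+O(\|s_k\|^3)$.

(ii) At a rejection, $pred_k\le D_k$ and (H3) give
$$R_k-f_k+(1-\mu)D_k\le\tfrac L2\|d_k\|^2.$$
Together with (14), this yields $a\alpha_k^2\le L+L\alpha_k/(1-\mu)$, so $\alpha_k\le C$. Together with (8), it yields the lower bound on $\|d_k\|$. Condition (7) implies (11), so (11) can fail only at accepted steps. The bound on $\lambda_k\|s_k\|$ follows from $\lambda_k\|d_k\|^2\le D_k$ and (9).

(iii) Let $V(B,G)=\operatorname{tr}G(B+G)^{-1}\in(0,n)$. Normalize $\bar G_k$ and put $A=(B_k+I)^{-1}$. By (13), an update gives
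$$(B_{k+1}+I)^{-1}=A-\frac{Auu^TA}{u^TAu}+\frac12uu^T.$$
At a flat iteration, therefore, $V(B_k,\bar G_k)-V(B_{k+1},\bar G_k)\ge u^TAu-\frac12>\frac14$. Replacing $\bar G_k$ by $G_k$ or $G_{k+1}$ multiplies the eigenvalues of $G^{-1}B$ by factors $1+O(\|s_k\|)$, and so changes $V$ by $O(\|s_k\|)$. Hence each late flat iteration lowers $V(B_k,G_k)$ by at least $1/8$, which proves the first claim.

If $k$ is not flat and $\alpha_k\ne1$, then (11) holds and $u^TB_ku\ge1-u^TAu\ge\frac14$. Thus $\alpha_k\delta_k\ge s_k^TB_ks_k\ge s_k^Ty_k/4\ge\nu\delta_k/4$. ∎

The next three lemmas will be used twice, the second time after rescaling, so we isolate their hypotheses. Consider a finite string of steps, indexed by $0\le k<K$, with
$$(B_k+\lambda_kI)s_k=-\alpha_kg_k,\qquad y_k=g_{k+1}-g_k=\bar G_ks_k.$$
Here $B_k\succ0$, $\alpha_k>0$ and $\lambda_k,r_k\ge0$. The numbers $M_k\ge1+\|B_k\|$ are non-decreasing, and $\delta_k,\sigma_k$ are defined as before. For $\Lambda\ge1$, we call the string *$\Lambda$-regular* if the following conditions hold. The bounds on $g_k$ and $G_k$ include $k=K$.

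- **(R1)** $\|g_k\|$ and the eigenvalues of $G_k$ and $\bar G_k$ lie in $[1/\Lambda,\Lambda]$, and $\|\bar G_k-G_k\|+\|\bar G_k-G_{k+1}\|\le\Lambda\|s_k\|$.
- **(R2)** $\frac12s_k^Ty_k-\delta_k+r_{k+1}-r_k\le-\sigma_k/\Lambda$.
- **(R3)** $\alpha_k\le\Lambda$ and $\lambda_k\|s_k\|\le\Lambda\delta_k\sqrt{M_k}$.
- **(R4)** Each step is either an *update*, where (10) holds and $\delta_k\le\Lambda s_k^Ty_k$, or a *skip*, where $B_{k+1}=B_k$ and $\alpha_k=1$. No $8n$ consecutive steps are flat.

Since $s_k^TB_ks_k+\lambda_k\|s_k\|^2=\alpha_k\delta_k$, every update in such a string satisfies
$$s_k^TB_ks_k\le C\|s_k\|^2,\qquad\lambda_k\le C. \tag{15}$$
Set $a_k=\alpha_k/s_k^Ty_k$ at updates and $a_k=0$ at skips, and set $b_k=1+M_k\sigma_k$.

For $t>0$ and a triple $(B,G,g)$, define
$$z=(B+tG)^{-1}g,\quad h=Bz,\quad P=z^TBz,\quad Y=t^2z^TGz,\quad F=g^Tz=P+Y/t. \tag{16}$$
Note that $Y=(g-h)^TG^{-1}(g-h)$. The scalars $P,Y,F$ are unchanged by normalization. Simultaneous diagonalization of $B$ and $G$ shows that $P$ and $F$ decrease in $t$, while $t^2F$ increases from $0$ to $\infty$. A subscript $k$ refers to the triple $(B_k,G_k,g_k)$.

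**Lemma 4** There are constants $t_0\ge1$, $c$ and $C$, depending only on $\Lambda$, with the following property. In a $\Lambda$-regular string, let $t\ge t_0$ and $\|s_k\|\le1/t_0$, and put $S_k=Y_k+\sigma_k$. Let $\chi_k=0$ if $k$ is flat, and $\chi_k=1$ otherwise. Then
$$t^2(P_{k+1}-P_k)\le-\tfrac14\chi_kY_k+C\big(t\|s_k\|S_k+\sigma_k\sqrt{M_kS_k}+\sigma_k\big), \tag{17}$$
$$Y_{k+1}+2r_{k+1}\le Y_k+2r_k-c\sigma_k+CP_k+C\|s_k\|Y_k, \tag{18}$$
$$\|h_{k+1}-h_k-a_kF_ky_k\|\le C\big(\sqrt{S_k}/t+\|s_k\|\sqrt{S_k}+\sigma_k\sqrt{M_k}/t\big), \tag{19}$$
and $\|h_{k+1}-h_k\|\le C\|s_k\|(1+\sqrt{S_k})$.

*Proof.* We pass from $k$ to $k+1$ in three moves. First replace $G_k$ by $\bar G_k$, then replace $(B_k,g_k)$ by $(B_{k+1},g_{k+1})$, and finally replace $\bar G_k$ by $G_{k+1}$. We omit the subscript $k$ where possible.

*The first and third moves.* Normalize the old $G$ and write the new one as $I+A$, where $\|A\|\le C\|s\|\le\frac12$. With $Q=(B+tI)^{-1}$, the new quantities satisfy
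$$z'-z=-tQAz',\qquad h'-h=-tBQAz',\qquad P'-P=(z'+z)^T(h'-h).$$
Since $\|tQ\|\le1$ and $\|BQ\|\le1$, we obtain
$$|P'-P|\le C\|s\|Y/t,\qquad|Y'-Y|\le C\|s\|Y,\qquad\|h'-h\|\le C\|s\|\sqrt Y. \tag{20}$$
In particular, $|F'-F|\le C\|s\|F$.

*The second move.* Normalize $\bar G_k$. Unmarked quantities are taken before this move, and those marked $+$ after it. We have $g^+=g+s$ and $Bs=-\alpha g-e$, where $e$ is the transformed shift term $\lambda s$. By (R1) and (R3),
$$s^Te\ge c\|s\|\|e\|,\qquad s^TBs+s^Te=\alpha\delta,\qquad\|e\|\le C\sigma\sqrt M.$$
At an update, (15) also gives $\|e\|\le C\|s\|$. Put $Q=(B+tI)^{-1}$, $v=Qs$ and $w=tz=g-h$. Then
$$Bv=-\alpha z-Qe,\qquad tv=s-Bv. \tag{21}$$
Diagonalizing $B$ shows that
$$t^2\|v\|^2\le ts^Tv\le\|s\|^2,\qquad \max\{t^2v^TBv,\ ts^TBv,\ t\|Bv\|^2\}\le s^TBs. \tag{22}$$

We claim that $z^+=z+pv+\zeta u$, where $p=1$ and $\zeta=0$ at a skip, and
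$$p=-\frac{s^Tz}{s^Tv},\qquad\zeta=\frac{u^Tg^+}{1+t}$$
at an update. The skip case is immediate. At an update, $z+pv$ is orthogonal to $u$, and $(B^++tI)(z+pv)=\Pi(g+ps)=\Pi g^+$ by (13). This proves the claim. Moreover $t|\zeta|\le C\|s\|$ by (R4).

At an update, (21) gives $\alpha p\,s^Tv=s^TBv+v^Te$. For large $t_0$, (15) and (22) give $ts^Tv\ge\|s\|^2/2$ and $tv^Te=s^Te-e^TBv\ge0$. Consequently
$$1-u^T(B+I)^{-1}u\le tu^TBQu\le\alpha p\le\frac{2(s^TBs+\|s\|\|e\|)}{\|s\|^2}\le C\alpha.$$
Thus, for updates and skips alike, $0\le p\le C$ and $\alpha p\ge\chi/4$. It follows that $\|w^+-w\|\le C\|s\|$. Hence $Y^+\le CS_k$ and $\|h^+-h\|\le C\|s\|$.

Next, $P^+=(z+pv)^TB(z+pv)+\zeta^2$. By (21) and (22),
$$t^2(P^+-P)\le-2\alpha pY+C\sqrt Y\|e\|+C\sigma.$$
Combining this with (20) proves (17).

For (18), the Cauchy–Schwarz inequality for $B$ and (22) give $|tz^TBv|+|h^Ts|\le C\sqrt{P\delta}$. Therefore
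$$\|w+ptv\|^2\le Y+2p\,w^Ts+p^2ts^Tv+C\sqrt{P\delta}.$$
At a skip, the two middle terms sum to at most $-2\delta-2h^Ts+\|s\|^2$. At an update they sum to $-(w^Ts)^2/(ts^Tv)\le-(u^Tw)^2$. In that case $Y^+$ also contains the term $t^2\zeta^2\le(u^Tg)^2-2\delta+\|s\|^2$, and
$$(u^Tg)^2-(u^Tw)^2\le2|u^Tg||u^Th|=2\delta|s^Th|/\|s\|^2\le C\sqrt{P\delta}.$$
In both cases,
$$Y^+\le Y-2\delta+s^Ty+C\sqrt{P\delta}.$$
Now (R2), Young's inequality and (20) give (18). The term $C\|s\|\sigma$ from the third move is absorbed because $\|s\|\le1/t_0$.

Finally, $\|Bv\|\le C(\sqrt Y+\|e\|)/t$ by (21). At a skip, $h^+-h=Bv$. At an update, $-s^Th=\alpha F+z^Te$, and so
$$h^+-h=-(u^Th)u+p\Pi Bv+\zeta u=a_kFy+O\big((\sqrt Y+\|s\|)/t\big).$$
For large $t_0$, (15) gives $\lambda_kI\preceq t\bar G_k$ in the original coordinates. Hence $\alpha F\le\delta$ and $a_kF\le\Lambda$. Replacing $F$ by $F_k$ therefore costs only $O(\|s\|^2)$. With (20), this proves (19) and the last assertion. ∎

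Fix $\kappa\in(0,1)$. A function $\varphi$ on the ball $\{g:\|g\|\le\Lambda+1\}$ is called *admissible* if $|\varphi|$, $\|\nabla\varphi\|$ and the Lipschitz constant of $\nabla\varphi$ are at most $1/\kappa$, and $\varphi(g_k)\ge\kappa$ for $0\le k\le K$. Our aim is to bound
$$W_k=\sum_{l<k}a_l\nabla\varphi(g_l)^Ty_l.$$

Let $\theta>0$ be small. In Lemma 5 and in the proof of Lemma 6, constants depend only on $n,\Lambda,\kappa$, unless they carry the subscript $\theta$. Put $T_k=F_k+2r_k/t$. Given an index $i$, choose the unique $t>0$ with $t^2T_i=\theta^2$. With this $t$ fixed, set
$$\omega=T_i=\theta^2/t^2,\qquad m_k=1/\max\{P_k,\omega/8\}.$$
The *block starting at $i$* ends at the first index $j\ge i$ for which
$$j=K,\qquad\text{or}\qquad T_j<\omega/2,\qquad\text{or}\qquad\sum_{k=i}^jb_k>\theta^4/\omega. \tag{23}$$

**Lemma 5** Let $\varphi$ be admissible for a $\Lambda$-regular string, and let $\theta$ be sufficiently small. Then every block satisfies
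$$W_j-W_i\le m_j\varphi(g_j)-m_i\varphi(g_i)+C_1\theta/\omega \tag{24}$$
for a constant $C_1$. If $\omega\le\theta^4$, then $P_j\le2\omega$ and $\|g_j-h_j\|\le C\theta$. Moreover, every step $k$ with $T_k\ge\omega/2$ satisfies
$$a_k\|y_k\|\le C(\omega^{-1/2}+b_k/\theta). \tag{25}$$

*Proof.* We begin with (25), which is trivial at skips. At an update, let $q=g_k^T(B_k+G_k)^{-1}g_k$. By (15), $\delta_k\ge c\alpha_kq$. Thus (R3) and (R4) give $\alpha_k^2\le C\|s_k\|^2/q$, and $a_k\|y_k\|\le Cq^{-1/2}$. There are two cases.

Case 1: $F_k\ge\omega/4$. Then $q\ge\min\{1,t\}F_k\ge\min\{\omega,\theta^2\}/4$, which gives (25).

Case 2: $F_k<\omega/4$. Then $\sigma_k\ge r_k\ge\theta\sqrt\omega/8$. Since $q\ge c/M_k$, (25) follows from $\sqrt{M_k}\le\omega^{-1/2}+M_k\sqrt\omega$.

If $j=i$, the remaining assertions follow from $P_i\le\omega$ and $Y_i\le t\omega=\theta\sqrt\omega$. So let $j>i$. Unless stated otherwise, sums run over $i\le k<j$. By (23),
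$$(j-i)+\sum M_k\sigma_k\le\theta^4/\omega. \tag{26}$$
Hence $\omega\le\theta^4$ and $t\ge1/\theta$. From $\omega\ge F_i\ge c/(M_i+t)$ and $t\omega\le\theta^3$, we get $\omega M_i\ge c$. Therefore
$$\sum\sigma_k\le C\theta^4,\qquad\sum\sigma_k\sqrt{M_k}\le C\theta^4/\sqrt\omega. \tag{27}$$
In particular, Lemma 4 applies to all these steps.

Put $Z_k=Y_k+2r_k+\omega$, so that $Z_i\le2\theta\sqrt\omega$. We prove by induction that
$$P_k\le2\omega,\qquad Z_k\le\sqrt\omega\qquad(i\le k\le j). \tag{28}$$
Suppose that (28) holds for $i\le k<l$, where $i<l\le j$. Until the induction is complete, sums run over $i\le k<l$. For these $k$ we have $\|s_k\|Y_k\le\sqrt{\sigma_k\omega}$, so (18) gives
$$0<Z_{k+1}\le Z_k-c\sigma_k+C\omega.$$
Since $\omega\le Z_k$, it follows that
$$S_k+Z_{k+1}\le CZ_k,\qquad Z_{k+1}^2\le Z_k^2-c\sigma_kZ_k+C\omega Z_k.$$
With $U=\sum Z_k$ and $V=\sum\sigma_kZ_k$, summation yields
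$$Z_l^2+V\le C\omega(\theta^2+U). \tag{29}$$
Let $E$ be the sum of the error terms in (17). By the Cauchy–Schwarz inequality, (26), (27) and (29),
$$E\le C\Big(t\sqrt{UV}+\sqrt{V\theta^4/\omega}+\theta^4\Big)\le C\theta(\theta^2+U).$$
Summing (17) gives $\sum\chi_kY_k\le4\theta^2+4E$. Also $\sum(2r_k+\omega)\le C\theta^4$. Each index lies at most $8n$ steps after $i$ or after a non-flat index of the block, and $Z_{k+1}\le CZ_k$. Hence
$$U\le C\Big(Z_i+\sum\chi_kZ_k\Big)\le C\theta^2+C\theta U.$$
For small $\theta$, we conclude from this, (29) and (17) that
$$U\le C\theta^2,\qquad Z_l\le C\theta\sqrt\omega,\qquad\sum(P_{k+1}-P_k)_+\le E/t^2\le C\theta\omega. \tag{30}$$
This proves (28) at $l$ and completes the induction. So (30) holds for all $l\le j$. In particular, $\|g_k-h_k\|\le C\sqrt{Z_k}\le C\theta$, and $\varphi(h_k)$ is defined and positive throughout the block.

By Taylor's formula and Lemma 4,
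$$|\varphi(h_{k+1})-\varphi(h_k)-a_kF_k\nabla\varphi(g_k)^Ty_k|\le C\big(\sqrt{Z_k}/t+\sqrt{\sigma_kZ_k}+\sigma_k\sqrt{M_k}/t\big).$$
By the Cauchy–Schwarz inequality, (26), (27) and (30), the right-hand sides sum to at most $C\theta^2$.

Next, for $i\le k<j$,
$$|1-m_kF_k|\le CZ_k/(t\omega)\le C.$$
If $P_k\ge\omega/8$, the first inequality follows from $F_k=P_k+Y_k/t$. Otherwise $T_k\ge\omega/2$ forces $Z_k/(t\omega)\ge3/8$, while $0\le m_kF_k\le1+8Z_k/(t\omega)$. Together with (25), this gives
$$\sum a_k\|y_k\|\,|1-m_kF_k|\le\frac{CU}{\theta\omega}+\frac C\theta\sum b_k\le\frac{C\theta}\omega.$$
Since $m_k\le8/\omega$, we have shown that
$$W_j-W_i\le\sum m_k\big(\varphi(h_{k+1})-\varphi(h_k)\big)+C\theta/\omega.$$
Finally, (30) gives $\sum(m_k-m_{k+1})_+\le C\theta/\omega$. Sum by parts, using $0\le\varphi(h_k)\le1/\kappa$. Then replace $h_i,h_j$ by $g_i,g_j$, at a cost of $C\theta/\omega$. The result is (24). ∎

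**Lemma 6** There is $C=C(n,\Lambda,\kappa)$ such that every non-empty $\Lambda$-regular string and every admissible $\varphi$ satisfy
$$W_K\le(1+\kappa)\frac{\varphi(g_K)}{\|g_K\|^2}\|B_K\|+C\sum_{k<K}b_k. \tag{31}$$

*Proof.* Start the first block at $0$. To a block starting at $i$, assign the value
$$\Phi=W_i-m_i\varphi(g_i)-C_1\theta/\omega.$$
The first value is negative. If a block ends at $j<K$, we continue as follows, marking the quantities of the next block with a prime.

Case 1: $T_j<\omega/2$. Then $j>i$, and we start the next block at $j$. The monotonicity properties after (16) give $t'>t$, $\omega'<\omega/2$ and $m_j'\ge m_j$. By (24), $\Phi'\le\Phi$.

Case 2: $T_j\ge\omega/2$. We start the next block at $j+1$. Here $1/\omega<\theta^{-4}\sum_{k=i}^jb_k$, so (24) and (25) give
$$\Phi'\le W_{j+1}\le\Phi+C/\omega+C(\omega^{-1/2}+b_j/\theta)\le\Phi+C_\theta\sum_{k=i}^jb_k.$$

Eventually a block ends at $K$. For this block, (24) gives
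$$W_K\le m_K\varphi(g_K)+2C_1\theta/\omega+C_\theta\sum_{k<K}b_k.$$
If $\omega>\theta^4$, the first two terms are at most $C_\theta$ and are absorbed by the sum. Otherwise Lemma 5 gives $1/\omega\le2m_K$ and $\|g_K-h_K\|\le C\theta$. Also $\|h_K\|^2\le\|B_K\|P_K$, so $m_K\le\|B_K\|/\|h_K\|^2$. The first two terms are therefore at most $(1+C\theta)\varphi(g_K)\|B_K\|/\|g_K\|^2$. Fixing a sufficiently small $\theta$ proves (31). ∎

**Lemma 7** Under (H0), (H3) and (H5), the iterates of Algorithm 2 converge to a stationary point $x_*$ at which $G_*=\nabla^2f(x_*)$ is positive definite.

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Lemma 3(ii) and the radius rule give $\Delta_k\ge c/\sqrt{M_k}$. By (H5) and Lemma 3, all late strings without extra updates are $\Lambda$-regular, with one common $\Lambda$.

Take $\varphi(g)=\|g\|^2-\varepsilon^2/2$. Choose $\kappa$ so small that $\varphi$ is admissible and $\vartheta=(1+\kappa)(1-\varepsilon^2/(2\Lambda^2))<1$. At an update in such a string, (10) and (15) give
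$$\operatorname{tr}B_{k+1}-\operatorname{tr}B_k=-\frac{2y_k^TB_ks_k}{s_k^Ty_k}+\Big(1+\frac{s_k^TB_ks_k}{s_k^Ty_k}\Big)\frac{\|y_k\|^2}{s_k^Ty_k}\le a_k\nabla\varphi(g_k)^Ty_k+C.$$
The final bound also holds at skips. At a late extra update, $\|B_k\|\le\sqrt{\Theta/\varepsilon}$, and hence $\|B_{k+1}\|\le C$.

Fix a large $k_0$. For $K>k_0$, apply Lemma 6 to the longest string that ends at $K$, begins no earlier than $k_0$ and has no extra update. Its initial matrix is bounded, so
$$\|B_K\|\le\operatorname{tr}B_K\le C+\vartheta\|B_K\|+C\sum_{k<K}b_k.$$
This is also true if the string is empty. Consequently
$$M_K\le C\Big(1+K+\sum_{k<K}\sigma_kM_k\Big).$$
Since $\sum\sigma_k<\infty$, the discrete Gronwall inequality gives $M_K=O(K)$. By Lemma 3(iii) and (8), any $8n$ consecutive late iterations include one with $\delta_k\ge c/M_k\ge c/k$. This contradicts $\sum\sigma_k<\infty$.

Thus $\liminf\|g_k\|=0$, and some accumulation point $x_*\in\Omega$ is stationary. It is a strict local minimizer, since $G_*\succ0$. By Lemma 3, $s_k\to0$ and $f_k\to f(x_*)$. For every small $\varrho>0$, the late iterates therefore avoid the shell $\varrho\le\|x-x_*\|\le2\varrho$ and cannot jump across it. Hence $x_k\to x_*$. ∎

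**Lemma 8** Under the same assumptions, $\{B_k\}$ is bounded and $x_k\to x_*$ R-linearly.

*Proof.* We consider only large $k$. Then $\|g_k\|$, $\|x_k-x_*\|$ and $(f_k-f(x_*))^{1/2}$ are comparable. We first show that
$$\Delta_k\ge c\|g_k\|/\sqrt{M_k}. \tag{32}$$
This is clear if there are finitely many rejections. Otherwise, let $j<k$ be the last rejection before $k$. Lemma 3(ii) and the radius rule give $\|g_j\|\le C\Delta_k\sqrt{M_k}$, and $\|s_i\|\le C\Delta_k$ for $j\le i<k$. Also $f_k\le\max\{f_i:j\le i\le\min(k,j+N)\}$. Hence $\|g_k\|\le C(\|g_j\|+\Delta_k)$, which proves (32).

The numbers $\ell_k=(f_k+r_k-f(x_*))^{1/2}$ decrease to zero. For a small $\varepsilon$ of the form $2^{-i}$, call the set of indices with $\varepsilon/2<\ell_k\le\varepsilon$ a *stage*. Write a non-empty stage as $p\le k<q$, and put $M=M_q$. All constants below are independent of the stage. By Lemma 3(i),
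$$\sum_{p\le k<q}\sigma_k\le C\varepsilon^2. \tag{33}$$

Call $k$ *ordinary* if both $i=k$ and $i=k+1$ belong to the stage and satisfy $r_i\le\ell_i^2/2$. Then $\|g_k\|$ and $\|g_{k+1}\|$ are comparable to $\varepsilon$. By (33), at most $C$ indices of the stage are not ordinary. An ordinary non-flat index has $\delta_k\ge c\varepsilon^2/M$, by (8), (32) and Lemma 3(iii). Hence
$$q-p\le CM. \tag{34}$$

We use the function of Byrd and Nocedal [15],
$$\psi_k=\operatorname{tr}(G_*^{-1}B_k)-\ln\det(G_*^{-1}B_k)\ge c(1+\|B_k\|).$$
Suppose that (10) is applied at an index $k$ of the stage. Put $\varsigma=s_k^TB_ks_k/s_k^Ty_k$ and $e=G_*^{-1}y_k-s_k$, so that $\|e\|\le C\varepsilon\|s_k\|$. We have
$$\frac{\det B_{k+1}}{\det B_k}=\frac{y_k^TB_k^{-1}y_k}{s_k^Ty_k}\ge\frac1\varsigma,\qquad 1-\varsigma+\ln\varsigma\le0.$$
Therefore
$$\psi_{k+1}-\psi_k\le-\frac{2e^TB_ks_k}{s_k^Ty_k}+C\varepsilon(1+\varsigma)\le C\varepsilon(1+\|B_k\|). \tag{35}$$

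Now take a string of ordinary indices without extra updates. Divide its steps and gradients by $\varepsilon$, and its $r_k$ by $\varepsilon^2$. This leaves $B_k$, $\alpha_k$, $\lambda_k$ and formula (10) unchanged. By Lemma 3 and (32), the rescaled string is $\Lambda$-regular, with $\Lambda$ independent of the stage.

Let $X$ be the local inverse of $\nabla f$ with $X(0)=x_*$, and define
$$\varphi_0(g)=g^TG_*^{-1}g-2\big(f(X(g))-f(x_*)\big).$$
Then
$$\nabla\varphi_0(g)=2\big(G_*^{-1}-\nabla^2f(X(g))^{-1}\big)g.$$
On the ball of radius $(\Lambda+1)\varepsilon$, this gradient has size $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$. Thus $\varphi(g)=\varepsilon^{-3}\varphi_0(\varepsilon g)+C$ is admissible for the rescaled string, with $\kappa$ independent of the stage.

In the unscaled variables, the first inequality of (35), together with (15), gives
$$\psi_{k+1}-\psi_k\le2a_kg_k^Te+C\varepsilon\le a_k\nabla\varphi_0(g_k)^Ty_k+C\varepsilon.$$
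The term $a_k\nabla\varphi_0(g_k)^Ty_k$ is $\varepsilon$ times the corresponding summand of $W$ for the rescaled string. If the string ends at $K$, Lemma 6 therefore bounds the increase of $\psi$ along it by
$$C\varepsilon\Big(\|B_K\|+\sum(1+M\sigma_k/\varepsilon^2)\Big), \tag{36}$$
where the sum runs over the string.

Fix $k\in[p,q]$. Split $[p,k)$ into non-ordinary indices, ordinary extra updates, and maximal strings of the kind just considered. Their contributions to $\psi_k-\psi_p$ are bounded as follows.

- The non-ordinary indices contribute at most $C\varepsilon M$, by (35).
- At an ordinary extra update $i$, we have $\|B_i\|\le C\varepsilon^{-1/2}$. By (34) and (35), these indices contribute at most $C\sqrt\varepsilon M$.
- All but at most $C$ strings end at an ordinary extra update, where $\varepsilon\|B_K\|\le C\sqrt\varepsilon$. By (33), (34) and (36), the strings contribute at most $C\sqrt\varepsilon M$.

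With $\Psi_k=\max_{i\le k}\psi_i\ge cM_k$, we conclude that
$$\Psi_q\le\Psi_p+C\sqrt\varepsilon\,\Psi_q.$$
The product of the factors $(1-C2^{-i/2})^{-1}$ over large $i$ converges. Hence $\{\Psi_k\}$ and $\{B_k\}$ are bounded. By (34), the stages then have bounded length. So $\ell_k\to0$ R-linearly, and $\|x_k-x_*\|\le C\ell_k$. ∎

**Theorem 9** Suppose that (H0) and (H3) hold and that infinitely many iterates are generated.

(a) Let (H4) hold for Algorithm 1. If $\sum M_k^{-2}=\infty$, or if $\eta_{\max}<1$ and $\sum M_k^{-1}=\infty$, then $\liminf\|g_k\|=0$.

(b) Let (H5) hold for Algorithm 2, as it does when $f$ is uniformly convex with locally Lipschitz Hessian. Then, for every $n$ and every positive definite $B_0$, assumption (H2) is satisfied, and $\{x_k\}$ converges R-linearly to a strict local minimizer. In particular, $\lim\|g_k\|=0$. If $\Theta>0$, then for all large $k$ the update (10) is applied and the step $d_k=-B_k^{-1}g_k$ is accepted, and the convergence is Q-superlinear.

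*Proof.* Part (a) follows from Lemma 2. Lemmas 7 and 8 give part (b), except for its last sentence.

Let $\Theta>0$. Since $\|B_k\|^2\|g_k\|\to0$ and $s_k^Ty_k>0$ for large $k$, formula (10) is eventually always applied. We finish with the argument of Dennis and Moré [16]. Normalize $G_*$, and put $A_k=B_k-I$, $u_k=s_k/\|s_k\|$ and $\Pi_k=I-u_ku_k^T$. As $B_k$ is bounded, $A_{k+1}=\Pi_kA_k\Pi_k+O(\ell_k)$. In the Frobenius norm,
$$\|A_{k+1}\|_F^2\le\|A_k\|_F^2-\|A_ku_k\|^2+C\ell_k.$$
Since $\sum\ell_k<\infty$, we get $A_ku_k\to0$. In the original coordinates this says that
$$(B_k-G_*)d_k=o(\|d_k\|).$$
It follows that $c\|d_k\|^2\le d_k^TB_kd_k\le D_k$. Hence $\|d_k\|\le C\|g_k\|\to0$ and $pred_k\ge c\|d_k\|^2$. Taylor's formula gives $f_k-f(x_k+d_k)=pred_k+o(\|d_k\|^2)$, so all late trial steps are accepted. The radii are then bounded away from zero, and (9) forces $\lambda_k=0$ for large $k$. Finally,
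$$g_{k+1}=(G_*-B_k)d_k+o(\|d_k\|)=o(\|g_k\|).$$
Since $\|g_k\|$ is comparable to $\|x_k-x_*\|$, the convergence is Q-superlinear. ∎

## 5. Conclusion

The theorem of [1] assumes bounded matrices and yields a subsequence of gradients tending to zero. For the safeguarded DFP version of that method, under (H0), (H3) and (H5), we proved that the matrices are bounded and that the whole sequence of iterates converges R-linearly. With $\Theta>0$, the line search, the trust region constraint and the skipping test all become inactive, and the rate is Q-superlinear.

The DFP analysis uses the test (11), the form (9) of the trial step, the lower safeguard on the radius, the restriction $\eta_{\max}<1$, and positive definiteness of the Hessian along the late steps. We do not claim the result without them.
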